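# Self-connected missingness with a discrete unobserved common cause: identification, with application to mediation analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Variables are often missing both because of their own values and because of unmeasured traits of the respondent. This paper addresses the two together, focusing on identification. We consider a model in which the missingness of each variable depends on that variable and on one unobserved cause $U$ with $L$ levels, the missing indicators being otherwise independent. The cause may also affect the variables, and none of them needs to be fully observed. We first show that a product of $L$ shadow variable residuals eliminates $U$. Under support, distinctness and completeness conditions, this identifies the response probabilities at every level of $U$, from as few as $L+1$ variables. If in addition $L-1$ variables are independent of $U$ given the others and have non-crossing response curves, the joint law of $U$, the variables and their missingness is identified. We then turn to variables with a bounded number of categories. Here on the order of $\log L$ variables, with such an independence restriction on just one of them, identify almost every law. Without the restriction, almost no law is identified. Given a rule for matching the levels of $U$ across exposure groups, these results identify mediation effects adjusted for $U$, which complete data would not do.

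## 1 Introduction

A variable has *self-connected* missingness if it influences, or shares unobserved causes with, its own missingness. Nguyen, Nabi, Yang, Ringlein and Stuart (2024) map out models in which such missingness in a mediator and an outcome is handled by *shadow variables* (SVs).

One obstacle recurs throughout their study. When the mediator and outcome serve as SVs, their missing indicators cannot share an unobserved cause. When an auxiliary variable serves as the SV, its indicator cannot share an unobserved cause with theirs. Yet a respondent who is hard to reach for one measurement tends to be hard to reach for all of them.

This paper shows that such a cause can be accommodated when it has finitely many levels, even if it acts on every missing indicator and on the mediator and outcome themselves. Under the conditions given below, its joint distribution with the study variables is recovered too.

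### 1.1 Motivating example

Consider a variation on the school intervention example of Nguyen et al. The mediator is parental rule setting and the outcome is student drinking. Permissive parents may avoid the first question, and students who drink may avoid the second. In addition, some families are disengaged from school. They respond less to everything, including any auxiliary question one might use as a SV. They may also set fewer rules and have children who drink more.

Disengagement is not measured. It therefore violates the SV models, and it confounds the mediator–outcome relationship. We ask whether the pattern of nonresponse can resolve both problems.

### 1.2 Related work

Self-censoring prevents identification of the full law from a graph alone (Nabi et al., 2020). One strand of the literature restores identification through SVs and rank or completeness conditions (Ma et al., 2003; D'Haultfœuille, 2010; Miao et al., 2024). Recent versions for sequential data use covariates or treatments as SVs (Wang et al., 2026; Díaz, 2026).

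The closest models to ours let incomplete variables serve as SVs for one another (Li et al., 2023; Zuo et al., 2024; model Z1 of Nguyen et al.). Li et al. allow the indicators to be associated, but through odds ratios that are free of the incomplete variables. An unobserved cause acting together with self-censoring generally violates this restriction.

A second strand explains nonresponse by latent classes or traits (O'Muircheartaigh and Moustaki, 1999; Harel and Schafer, 2009; Xie et al., 2026). In these models a variable has no further influence on its own missingness once the latent variable and the other modelled causes are given.

A third strand recovers a latent variable, or adjusts for it, using proxies (Kruskal, 1977; Allman et al., 2009; Kuroki and Pearl, 2014; Dukes et al., 2023). It requires conditional independences among observed variables given the latent one. Here the recorded values and their indicators may all remain dependent given $U$.

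We borrow three ideas. Multiplying linear equations to describe a union of subspaces is the basis of generalized principal component analysis (Vidal et al., 2005). Proving generic full rank through a Vandermonde example follows Allman et al. (2009). Andrews (2017) showed that completeness can be a generic property.

### 1.3 Contributions

**On identification theory.** We extend the SV equation to a product equation that holds in the presence of $U$. Theorem 1 uses it to identify the model for variables of any type, under support, distinctness, completeness, exclusion and non-crossing conditions. Theorem 2 treats almost every categorical law, and needs only logarithmically many variables and one exclusion. Theorem 3 shows what fails with too few variables or with no exclusion.

**On mediation analysis.** Under either identification theorem, the mediator and outcome distributions are identified although all missing indicators are self-connected and share a cause. If the levels of that cause can be matched across exposure groups, one can also adjust for it as a confounder.

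### 1.4 Overview of the paper

Section 2 introduces the model. Section 3 develops the general theory and applies it to mediation. Section 4 treats categorical variables. Section 5 examines the limits of the model class, and Section 6 concludes. Proofs are in the Appendix.

## 2 Setting

### 2.1 Setting and estimands

Let $A$ be a binary exposure and $X$ baseline covariates, both fully observed. Let $V=(V_1,\dots,V_K)$ be Euclidean-valued variables subject to missingness, with response indicators $R_1,\dots,R_K$. In the mediation setting $V_1=M$ is the mediator, $V_2=Y$ is the outcome, and the rest are auxiliary.

The record $V_j^\dagger$ equals $V_j$ if $R_j=1$, and equals a symbol $*$ otherwise. For an index set $J$, we write $V_J$ for the variables in $J$ and $V_{-J}$ for the others. The event $R_J=1$ means that all variables in $J$ are recorded.

Let $U\in\{1,\dots,L\}$ be unobserved, with $L\ge2$. Our target is the law of $(U,V,R)$. Conditioning on $X,A$ is implicit except in Section 3.4, so every quantity may depend on them freely.

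### 2.2 The missingness model

**Assumption H** (H for *hidden cause*):

$$
\mathrm P(R=r\mid V,U=u)=\prod_{j=1}^K\pi_{ju}(V_j)^{r_j}\{1-\pi_{ju}(V_j)\}^{1-r_j}, \tag{H-1}
$$

$$
\pi_{ju}\ge c\quad\text{for all } j,u,\text{ for some } c>0. \tag{H-2}
$$

We call the functions $\pi_{ju}$ *response curves*. Their form is unspecified, and $c$ need not be known. Let $\mathcal H_L$ be the set of laws satisfying H with at most $L$ levels. It places no restriction on the joint law of $(V,U)$. With one level and two variables, H-1 is the independence structure of model Z1.

A variable $V_j$ may be a vector, with $R_j$ indicating that all of it is recorded. Taking $V_1=(M,Y)$, for example, lets the mediator and outcome indicators depend on both variables and on each other.

Some results also use an exclusion restriction for a known set $D$ of variables.

**Assumption E($D$):**

$$
V_D\perp\!\!\!\perp U\mid V_{-D}. \tag{E}
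$$

This holds, for instance, if $V_D$ is downstream of the other variables and $U$ reaches it only through them. The *missingness* of $V_D$ still depends on $U$ and on $V_D$. Let $\mathcal H_L(D)$ be the resulting model, with $\mathcal H_L(\emptyset)=\mathcal H_L$.

A *rival* is any law in the model with the same distribution of $V^\dagger$ as the true law. A quantity is *identified* if it takes the true value under every rival, after one permutation of the rival's levels. All further conditions are imposed on the true law only.

## 3 A general theory

### 3.1 A product shadow equation

Define the residuals

$$
e_{ju}:=\frac{R_j}{\pi_{ju}(V_j)}-1 .
$$

Each is a function of $V_j^\dagger$. It equals the missingness odds at level $u$ when $V_j$ is recorded, and $-1$ otherwise.

More generally, take any candidate curves $\pi'_j$, $j\in J$, bounded away from zero. By H-1,

$$
\mathrm E\Big[\prod_{j\in J}\Big\{\frac{R_j}{\pi'_j(V_j)}-1\Big\}\,\Big|\,V,U,R_{-J}\Big]
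=\prod_{j\in J}\Big\{\frac{\pi_{jU}(V_j)}{\pi'_j(V_j)}-1\Big\}. \tag{1}
$$

Now let $J=\{j_1,\dots,j_L\}$ contain $L$ distinct variables, and use the curve of level $u$ for variable $j_u$. Whatever value $U$ takes, one factor on the right of (1) vanishes. Hence

$$
\mathrm E\big[e_{j_11}\,e_{j_22}\cdots e_{j_LL}\,\big|\,V^\dagger_{-J}\big]=0. \tag{2}
$$

This equation involves only the records and the curves. With a single level, it is the usual SV equation in the form given by D'Haultfœuille (2010).

### 3.2 A distribution completeness condition

Call a set $J$ *shadowed* if, for bounded $g$,

$$
\mathrm E[g(V_J,U)\mid V_{-J}^\dagger]=0\ \text{ a.s.}\quad\text{implies}\quad g(V_J,U)=0\ \text{ a.s.}
$$

**Assumption I** (I for *identification*):

- **I-1** (support). All $L$ levels have positive probability, and the law of $(V_1,\dots,V_K,U)$ has the same null sets as the product of its marginals.
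- **I-2** (distinctness). For each $j$, no two of the curves $\pi_{j1},\dots,\pi_{jL}$ are almost surely equal.
- **I-3** (completeness). Any two variables are linked by a chain of overlapping shadowed sets of size $L$.

When $K=L+1$, I-3 holds if $M^\dagger$ is complete for $(V_{-1},U)$ and $Y^\dagger$ is complete for $(V_{-2},U)$. This parallels the two-way completeness of model Z1. It is demanding, since one variable must reflect several. It becomes more natural when there are more variables, as parts (a) and (b) below show.

**Proposition 1.** Assume H.

(a) *Gaussian variables.* Let $(V,U)$ have density proportional to $\exp(-v^\top\Omega v/2+\theta_u^\top v+b_u)$, with $\Omega$ positive definite. A set $J$ of size $L$ is shadowed if $\Omega_{J,-J}$ has rank $L$ and its kernel contains a vector $z$ for which the $L$ numbers $\theta_{u,-J}^\top z$ are distinct. If $K\ge2L+1$, this holds for all such $J$ and almost all $(\Omega,\theta)$. The same is true if $\theta_{u,D}$ is constrained to be free of $u$ for a set $D$ of size $L-1$, which gives E($D$).

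(b) *Categorical variables.* Let each variable have between $d_0\ge2$ and $d$ categories, and let

$$
K\ge |J|\,(1+\lceil\log_{d_0}d\rceil)+\lceil\log_{d_0}L\rceil .
$$

Then, for any $D$, the set $J$ is shadowed for almost every law in $\mathcal H_L(D)$.

(c) *Exactly $L+1$ continuous variables.* Fix curves bounded below by $c$, and a set $D\subseteq\{3,\dots,L+1\}$. Consider the unnormalized densities on $[0,1]^{L+1}\times\{1,\dots,L\}$ that take values in $[c/2,1]$ and satisfy E($D$), with the $L^1$ metric. Those satisfying I-3 contain a dense $G_\delta$ set.

For categorical variables, "almost every" always refers to Lebesgue measure on the curves and on the tables $\mathrm P(V_{-D},U)$ and $\mathrm P(V_D\mid V_{-D})$.

### 3.3 Identification

**Theorem 1.** Suppose the true law satisfies H and I.

(a) All response curves are identified in $\mathcal H_L$, and no rival has fewer than $L$ levels.

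(b) Suppose also that E($D$) holds for a set $D$ of $L-1$ variables whose curves do not cross. That is, for $j\in D$ and $u\neq w$, the difference $\pi_{ju}-\pi_{jw}$ does not change sign. Then the law of $(U,V,R)$ is identified in $\mathcal H_L(D)$.

Part (a) comes from (2). Part (b) comes from leaving one factor out of (2). Given $u$, match the other levels $w$ one-to-one with the variables $j(w)\in D$, and put

$$
\phi_u:=\prod_{w\ne u}e_{j(w)w},\qquad
\gamma_u(V_D):=\prod_{w\ne u}\Big\{\frac{\pi_{j(w)u}(V_{j(w)})}{\pi_{j(w)w}(V_{j(w)})}-1\Big\},\qquad
\Pi_u(V_D):=\prod_{j\in D}\pi_{ju}(V_j).
$$

By (1), the observable quantity $\phi_u$ selects level $u$:

$$
\mathrm E[\phi_u\mid V,U,R_{-D}]=1(U=u)\,\gamma_u(V_D). \tag{3}
$$

Let $\omega_u(V_{-D}):=\mathrm P(U=u\mid V_{-D},R_{-D}=1)$. The proof shows that $\omega$ is the only probability vector solving

$$
\mathrm E\Big[\phi_u-\frac{1(R_D=1)\,\omega_u\,\gamma_u(V_D)}{\sum_w\omega_w\Pi_w(V_D)}\,\Big|\,V_{-D},R_{-D}=1\Big]=0,\qquad u=1,\dots,L. \tag{4}
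$$

The complete cases are then tilted to the full population:

$$
\mathrm P(V_{-D}\in dx,\,U=u)=\frac{\omega_u(x)}{\prod_{j\notin D}\pi_{ju}(x_j)}\;\mathrm P(V_{-D}\in dx,\,R_{-D}=1). \tag{5}
$$

### 3.4 Tailoring to mediation

**Corollary 1.** Suppose the conditions of Theorem 1(b) hold in almost every stratum of $(X,A)$. Then $\mathrm P(M\mid X,A)$ and $\mathrm P(Y\mid X,A,M)$ are identified.

Suppose the model also specifies a variable $j$ for which $\mathrm P(R_j=1\mid X,A,U=u)$ is strictly decreasing in $u$ in every stratum. Then the law of $(X,U,A,M,Y)$ is identified. Under the positivity needed to define it, so is

$$
\mathrm E\Big(\mathrm E\big\{\mathrm E[Y\mid X,U,A=a,M]\,\big|\,X,U,A=a'\big\}\Big). \tag{6}
$$

This follows by applying the theorem within strata. The ordering only serves to match labels between strata.

If $U$ precedes exposure and sequential ignorability holds given $(X,U)$, then (6) is the potential outcome mean that defines natural direct and indirect effects (Imai et al., 2010). Ignorability given $X$ alone is not needed.

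The information about $U$ comes from the missingness. Suppose $V_{-D}=(M,Y)$ and nothing is missing. Then every conditional law of $U$ given $(X,A,M,Y)$ fits the data, and (6) is generally not identified.

## 4 A specific theory: categorical variables

Theorem 1 uses one variable per level of $U$, and excludes $U$ from $L-1$ variables. Both requirements can be greatly reduced for categorical data.

Let $V_j$ have $d_j$ categories, with $2\le d_0\le d_j\le d$. Let $m$ be the smaller of $L-1$ and the least integer $i$ with $(1+1/d)^i>L-1$. Consider two conditions on the number of variables:

$$
K\ge(m+1)(1+\lceil\log_{d_0}d\rceil)+\lceil\log_{d_0}L\rceil, \tag{K-1}
$$

$$
Ld\cdot\mathrm P\{\mathrm{Binomial}(K-1,1/d)<m\}<1. \tag{K-2}
$$

**Theorem 2.**

(a) Under K-1, the response curves of almost every law in $\mathcal H_L$ are identified in $\mathcal H_L$.

(b) Under K-1 and K-2, almost every law in $\mathcal H_L(\{K\})$ is identified in $\mathcal H_L(\{K\})$.

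In part (b), $U$ may affect all $K$ indicators and all but one of the variables, and the curves may cross. Corollary 1 applies equally to these identified laws.

With binary variables, both conditions hold at $K=5$, $8$ and $10$ for $L=2$, $3$ and $4$, respectively. In general $m\le1+(d+1)\log L$, and a Chernoff bound gives K-2 once $K-1>d\max\{2m,\,8\log(Ld)\}$. Thus $K\ge Cd^2\log L$ suffices, for an absolute constant $C$.

For fixed $d$, this logarithmic order cannot be improved. The curves have more than $L$ free parameters, while the recorded table has at most $(d+1)^K$ cells.

The proof has two ingredients. First, a selector like (3) can be built from any $m$ variables. Second, any change of the law that leaves the records unaltered must satisfy a linear constraint for each such selector. These constraints leave so few changes that a single exclusion almost always removes them all.

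## 5 Comments on this class of models

### 5.1 Non-identification

**Theorem 3.** Assume H. Suppose $(V,U)$ has a density bounded away from zero and infinity with respect to a product probability measure $\mu_1\times\dots\times\mu_K$ times counting measure on the $L$ levels.

(a) *Too few variables.* Suppose that $K\le L$, that $V_1$ has infinite support, and that the curves are bounded away from one. Suppose also that $e_{j1},\dots,e_{jL}$ are linearly independent for each $j$. Then the curves are not identified in $\mathcal H_L$.

(b) *No exclusion.* Suppose no $V_j$ is constant, $\pi_{11}\ne\pi_{12}$ almost everywhere, and $\pi_{11}/\pi_{12}$ is not constant. Then the law of $V$ is not identified in $\mathcal H_L$, whatever $K$ is.

Together with Theorem 1(a) and Proposition 1(c), part (a) shows that $L+1$ is exactly the smallest number of continuous variables from which such curves can be identified in $\mathcal H_L$.

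Together with Theorem 2, part (b) gives a dichotomy for categorical data under K-1 and K-2. Almost every law is identified with one exclusion, and almost no law is identified with none.

### 5.2 Bounds without an exclusion

If no exclusion is credible, the remaining ambiguity can still be small.

**Proposition 2.** Assume H and I. Suppose that $N$ auxiliary variables satisfy $\pi_{ju}-\pi_{j,u+1}\ge\tau>0$ for all $u<L$. Then every rival $\mathrm P'$ in $\mathcal H_L$ satisfies, after relabelling,

$$
\big|\mathrm P'\{U=u,(M,Y)\in B\}-\mathrm P\{U=u,(M,Y)\in B\}\big|\le 4c^{-2}\exp(-Nc^2\tau^2/2)
$$

for all $u$ and all measurable $B$.

### 5.3 Relating to the example

Suppose families are either engaged or disengaged. With a binary mediator and outcome, Theorem 2 calls for three further binary items. They may be sensitive, and disengaged families may skip them more often. One of the five variables must be unrelated to engagement given the other four. The labelling rule is that engaged families respond more often to a given item in both trial arms.

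The assumption needing most thought is H-1. Items that go missing together because they are on the same form should be combined into one $V_j$.

## 6 Discussion

We have shown that a discrete unobserved cause shared by all missing indicators can be handled together with self-censoring. Under the stated conditions its effect on response is identified. With an exclusion, its relationship to the study variables is identified as well. Nguyen et al. suggest that the missingness odds may have a special role in missing data problems. Here that role is explicit: each level of $U$ is characterized by residuals built from its odds, and these residuals can be multiplied across variables.

Three limitations remain. First, the number of levels must be known, or taken to be the smallest that fits, and a continuous cause is not covered. Second, we have shown that one exclusion suffices for general $L$ only with categorical variables. Third, we have not studied estimation. Equations (2) and (4) are conditional moment restrictions and offer a starting point, but precision will depend on how well separated the curves are.

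# APPENDIX

Primes denote a rival. We use two observations throughout.

- A rival with fewer than $L$ levels can be given exactly $L$ by splitting a level at random. This preserves H and E($D$), and produces repeated curves. We therefore take rivals to have $L$ levels.
- By H-2, the law of $V$ has the same null sets as its complete-case law. These null sets are thus the same for the true law and all rivals.

## A Appendix to Section 3 (A general theory)

### A.1 Proof of Theorem 1(a)

Fix a shadowed set $J$ of size $L$ and a bijection $w:J\to\{1,\dots,L\}$. The rival satisfies (2), which depends only on its curves and the law of the records. Hence, under the true law,

$$
\mathrm E\Big[\prod_{j\in J}e'_{j\,w(j)}\,\Big|\,V^\dagger_{-J}\Big]=0 .
$$

By (1) and the definition of a shadowed set,

$$
\prod_{j\in J}\Big\{\frac{\pi_{jU}(V_j)}{\pi'_{j\,w(j)}(V_j)}-1\Big\}=0\quad\text{a.s.}
$$

Fix $u$. If every factor were nonzero on a set of positive probability, I-1 would make the product nonzero with positive probability on $\{U=u\}$. So $\pi_{ju}=\pi'_{j\,w(j)}$ a.s. for some $j\in J$.

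In the $L\times L$ grid $J\times\{1,\dots,L\}$, let

$$
\Gamma_u:=\{(j,w):\pi_{ju}=\pi'_{jw}\text{ a.s.}\}.
$$

Call the graph of a bijection a transversal. We have shown that every transversal meets every $\Gamma_u$. The $L$ sets $\Gamma_u$ are disjoint by I-2, and a transversal has $L$ cells. So it meets each $\Gamma_u$ exactly once.

The grid is a disjoint union of $L$ transversals, so $|\Gamma_u|=L$. Two cells in different rows and different columns lie on a common transversal. Any two cells of $\Gamma_u$ therefore share a row or a column, which makes $\Gamma_u$ a full row or a full column.

Suppose $\Gamma_u=\{j\}\times\{1,\dots,L\}$. Then all rival curves of variable $j$ equal $\pi_{ju}$, so $\mathrm E[e_{ju}\mid V^\dagger_{-J}]=0$. By (1) and completeness, $\pi_{jU}(V_j)=\pi_{ju}(V_j)$ a.s. This contradicts I-1 and I-2.

Hence $\Gamma_u=J\times\{\sigma_J(u)\}$ for a permutation $\sigma_J$. If two shadowed sets overlap, I-2 applied to a shared variable shows that their permutations agree. By I-3, one permutation serves for all variables. In particular the rival has no repeated curves, so it did not arise by splitting a level. ∎

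### A.2 Proof of Theorem 1(b)

Relabel the rival so that its curves are the true ones. Condition on $V_{-D}=x$ and $R_{-D}=1$. By H-1 and E($D$), the variables $U$ and $V_D$ are then independent, with laws $\omega$ and $\kappa$, say. The indicators $R_D$ still follow H-1. By I-1, for almost every $x$, all $\omega_u$ are positive and $\kappa$ has the null sets of the product of the marginals of $V_j$, $j\in D$.

For a probability vector $\omega'$, put $\rho=\sum_w\omega_w\Pi_w$ and $\rho'=\sum_w\omega'_w\Pi_w$. By (3), the left side of (4) evaluated at $\omega'$ is

$$
\omega_u\int\gamma_u\Big(1-t_u\frac{\rho}{\rho'}\Big)d\kappa,\qquad t_u:=\frac{\omega'_u}{\omega_u}. \tag{7}
$$

So $\omega$ solves (4). The same calculation under the rival shows that the rival's vector solves (4) too.

Let $\omega'$ be any solution, and choose $u$ maximizing $t_u$. If the $t_w$ are not all equal, then everywhere

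$$
\rho'=\sum_wt_w\omega_w\Pi_w<t_u\rho .
$$

The function $\gamma_u$ does not change sign, because the curves do not cross. By I-1 and I-2, it is not $\kappa$-almost surely zero. So (7) is nonzero, a contradiction. All $t_w$ are therefore equal, and $\omega'=\omega$.

Equation (5) now identifies the law of $(V_{-D},U)$. The conditional complete-case measure of $V_D$ is $\rho\,d\kappa$, which identifies $\kappa=\mathrm P(V_D\in\cdot\mid V_{-D}=x)$. With E($D$) and H-1, these determine the whole law. ∎

### A.3 Proof of Proposition 1

**(a)** Suppose $\mathrm E[g(V_J,U)\mid V^\dagger_{-J}]=0$. Restricting to $R_{-J}=1$ gives, for almost every $y$,

$$
\sum_u\Big\{\prod_{j\notin J}\pi_{ju}(y_j)\Big\}\exp(\theta_{u,-J}^\top y)\,G_u(\Omega_{J,-J}\,y)=0,
$$

where

$$
G_u(s):=\int g(x,u)\exp(-x^\top\Omega_{JJ}x/2+\theta_{u,J}^\top x+b_u-s^\top x)\,dx .
$$

For almost every $y$, this identity holds at $y+tz$ for almost every $t$. Along that line the values of $G_u$ are constant, the products in braces lie in $[c^K,1]$, and the exponentials have distinct rates. Letting $t\to\infty$ shows that $G_u(\Omega_{J,-J}y)=0$ for every $u$. As $\Omega_{J,-J}$ is onto and $G_u$ is continuous, $G_u\equiv0$. Uniqueness of Laplace transforms gives $g=0$.

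If $K\ge2L+1$, the kernel is nontrivial. For almost all $\Omega$, every $L\times L$ minor of $\Omega_{J,-J}$ is nonzero. A nonzero kernel vector $z$ then has more than $L$ nonzero coordinates, so one lies outside $D$. The numbers $\theta_{u,-J}^\top z$ are therefore distinct for almost all $\theta$, with or without the constraint.

**(b)** It suffices that the matrix with entries $\mathrm P(V^\dagger_{-J}=o,V_J=x,U=u)$, and columns indexed by $(x,u)$, has full column rank. Its minors are polynomials in the parameters. So it is enough to find one point of full rank, possibly on the boundary of the parameter space.

Let $U$ be uniform and independent of $V$, so that E($D$) holds. Let $V_J$ be uniform, and copy each of its variables injectively into $\lceil\log_{d_0}d\rceil$ separate variables outside $J$. Let $r=\lceil\log_{d_0}L\rceil$ further variables be independent and uniform, and let any others be constant.

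Choose distinct $t_u\in(0,1)$. For the $i$th of the $r$ variables, let the curve of level $u$ equal $t_u^{1+zd_0^{i-1}}$ at the categories $z=0,\dots,d_0-1$. Let all other curve values be positive.

The rows with $R_{-J}=1$ then split into one block for each $x$. Up to positive column factors, each block contains the Vandermonde matrix $(t_u^n)$, $0\le n<d_0^r$, which has rank $L$.

**(c)** The space contains the constant $1$. It is complete, because E($D$) is an identity between products of marginal densities, and this identity passes to bounded $L^1$ limits.

Fix $l\in\{1,2\}$. Choose functions $\beta_i(v_{-l},u)$, $i\ge1$, with dense linear span in $L^1$. Take each to be a function of $v_D$ times a function of the remaining arguments, with both factors in $[3/4,1]$.

Let $F_{in}$ be the set of densities $p$ for which some $g$ with $|g|\le1$ satisfies $|\langle g,\beta_i\rangle|\ge1/n$ and

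$$
\sum_u\pi_{lu}(v_l)\int p(v,u)\,g(v_{-l},u)\,dv_{-l}=0\quad\text{for almost every }v_l. \tag{8}
$$

If the set of all variables but $l$ is not shadowed under $p$, then $p$ lies in some $F_{in}$. Each $F_{in}$ is closed, by weak-$*$ sequential compactness of the unit ball of $L^\infty$.

Given any $p$, replace it by $c\,\beta_i/\pi_{lu}(v_l)$ for $v_l$ in a short interval. The result stays in the space and is arbitrarily close to $p$. For it, (8) forces $\langle g,\beta_i\rangle=0$. So $F_{in}$ has empty interior.

By Baire's theorem, the sets omitting variable $1$ and omitting variable $2$ are both shadowed on a dense $G_\delta$ set. They overlap and cover all variables, which gives I-3. ∎

## B Appendix to Section 4 (Categorical variables)

Let $C_{ju}$ be the linear map from signed measures for $V_j$ to signed measures for $V_j^\dagger$ given by

$$
C_{ju}\delta_v=\pi_{ju}(v)\delta_v+\{1-\pi_{ju}(v)\}\delta_* .
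$$

It is injective, and its range is the hyperplane annihilated by $e_{ju}$. For a set $I$ of variables, write

$$
C_u^I:=\bigotimes_{j\in I}C_{ju},\qquad W_u^I:=\operatorname{range}C_u^I,\qquad S^I:=\sum_uW_u^I,\qquad S^I_{-u}:=\sum_{w\ne u}W_w^I .
$$

### B.1 Four generic properties

Under K-1, almost every law in either model of Theorem 2 is positive and has the following properties.

- **G1.** For each $j$ and $v$, the numbers $\pi_{ju}(v)$ are distinct.
- **G2.** If $|I|=m$, then $C_u^I\delta_z\notin S^I_{-u}$ for every $u$ and every value $z$ of $V_I$.
- **G3.** If $|J|=m+1$, then $\dim S^J$ is the largest possible over all choices of curves.
- **G4.** Every set of size $m+1$ is shadowed.

G1 is clear. G3 holds because a polynomial matrix has maximal rank almost everywhere. G4 is Proposition 1(b).

If $m=L-1$, G2 follows from G1 and (3) with $I$ in place of $D$; equation (3) does not use E($D$).

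Otherwise, let $s$ be the largest possible dimension of $S^I_{-u}$. By the choice of $m$,

$$
s\le(L-1)\prod_{j\in I}d_j<\prod_{j\in I}(d_j+1).
$$

Fix curves for the levels other than $u$ that attain $s$. As $z$ and the curves of level $u$ vary, the vectors $C_u^I\delta_z$ span the whole space. So for some $z$ and some curves, $S^I_{-u}$ and $C^I_u\delta_z$ together span a space of dimension $s+1$. For this $z$, the same then holds for almost all curves. Permuting categories extends the conclusion to every $z$. Since $\dim S^I_{-u}\le s$ always, G2 follows.

### B.2 Proof of Theorem 2(a)

We show that G1–G4 identify the curves.

Let $|J|=m+1$, and let a function $F$ of $V_J^\dagger$ annihilate $S'^J$. Under the rival, $F$ has conditional mean zero given $(V,U,R_{-J})$. Hence $\mathrm E[F\mid V^\dagger_{-J}]=0$. Under the true law its conditional mean given $(V,U,R_{-J})$ is $\langle F,C^J_U\delta_{V_J}\rangle$, which vanishes by G4. Thus $S^J\subseteq S'^J$, and G3 gives $S^J=S'^J$.

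Write $J=I\cup\{j\}$ with $|I|=m$. Let $b$ be a function of $V_j^\dagger$ with $b(*)=-1$, and let $\phi$ be a function of $V_I^\dagger$. The product $b\phi$ annihilates $W_u^J$ exactly when $b=e_{ju}$ or $\phi$ annihilates $W_u^I$. The same holds for the rival. Therefore $S^J=S'^J$ implies, for every such $b$,

$$
\sum_{u:\,e_{ju}\ne b}W_u^I=\sum_{w:\,e'_{jw}\ne b}W_w'^I . \tag{9}
$$

Taking $b$ different from all the residuals gives $S^I=S'^I$.

Next take $b=e_{ju}$. The left side of (9) becomes $S^I_{-u}$, which is smaller than $S^I$ by G2. So some $e'_{jw}$ equals $e_{ju}$. As the $L$ true curves are distinct, there is a unique permutation $\sigma_j$ with $\pi'_{j\sigma_j(u)}=\pi_{ju}$ for all $u$. Equation (9) then reads

$$
S^I_{-u}=S'^I_{-\sigma_j(u)} .
$$

Given two variables $j$ and $l$, choose $I$ containing neither, as K-1 allows. If $\sigma_j(u)\ne\sigma_l(u)$, then $S^I_{-u}$ contains

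$$
S'^I_{-\sigma_j(u)}+S'^I_{-\sigma_l(u)}=S'^I=S^I,
$$

contrary to G2. So all the permutations coincide. ∎

### B.3 Proof of Theorem 2(b)

By B.1 and B.2, we need only consider rivals with the true curves. Fix curves satisfying G2. Write $p_u(v)=\mathrm P(V=v,U=u)$ and $n=p'-p$. Equality of the recorded laws says that $n$ belongs to the linear space

$$
\mathcal N:=\Big\{n:\sum_uC_u^{\{1,\dots,K\}}n_u=0\Big\}.
$$

For a set $B$ of values of $V_{-K}$, let $\mathcal N(B)$ consist of the $n\in\mathcal N$ that vanish whenever $v_{-K}\notin B$.

**Lemma 1.** Under K-2, $\dim\mathcal N(B)<|B|$ for every nonempty $B$.

*Proof.* Fix $u$ and a set $I\subseteq\{1,\dots,K-1\}$ of size $m$. By G2 there is a $\phi$ annihilating $S^I_{-u}$ such that

$$
\gamma_{Iu}(z):=\langle\phi,C^I_u\delta_z\rangle\ne0\quad\text{for all }z,
$$

since only finitely many proper subspaces must be avoided. Apply $\phi$ to the equation defining $\mathcal N$. Only level $u$ survives. Injectivity of the remaining $C_{ju}$ then gives

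$$
\sum_z\gamma_{Iu}(z)\,n_u(z,v_{-I})=0\quad\text{for all }v_{-I}. \tag{10}
$$

For each value $v_K$, the slice $n_u(\cdot,v_K)$ of an element of $\mathcal N(B)$ thus lies in a space $\mathcal S_u$. This space consists of the functions of $v_{-K}$ that are supported in $B$ and satisfy (10) for all such $I$. Hence $\dim\mathcal N(B)\le d\sum_u\dim\mathcal S_u$.

Order the categories of each variable uniformly at random, independently across variables. Order the cells $x=v_{-K}$ lexicographically. By Gaussian elimination, $\dim\mathcal S_u$ is the number of cells that occur as the first nonzero cell of some member of $\mathcal S_u$. All such cells lie in $B$.

Suppose $x$ is in the last category for every variable of some set $I$ of size $m$. Then $x$ comes last among the cells that agree with it outside $I$. If $x$ were the first nonzero cell of a member, the corresponding sum (10) would have exactly one nonzero term. This is impossible.

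So every first nonzero cell has fewer than $m$ coordinates in their last category. For a fixed cell, coordinate $j$ is last with probability $1/d_j\ge1/d$, independently over $j$. Taking expectations over the orders,

$$
\dim\mathcal S_u\le|B|\cdot\mathrm P\{\mathrm{Binomial}(K-1,1/d)<m\}.
$$

The lemma now follows from K-2. ∎

For each cell $x$, view $p(x):=(p_u(x,v_K))_{u,v_K}$ as an $L\times d_K$ matrix. The exclusion says that each $p(x)$ has rank at most one. Ignoring normalization, the parameter space is $\Theta=\prod_x\mathcal R$, where $\mathcal R$ is the set of positive rank-one matrices.

For a matrix $H\ne0$, the set $\{P\in\mathcal R:\operatorname{rank}(P+H)\le1\}$ has smaller dimension than $\mathcal R$. Otherwise all $2\times2$ minors of $ab^\top+H$ would vanish identically in the real vectors $a,b$. Permute rows and columns so that $H_{11}\ne0$, and let $ab^\top$ have a single entry $t$, in position $(2,2)$. The minor $H_{11}(H_{22}+t)-H_{12}H_{21}$ is not identically zero, a contradiction.

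For nonempty $B$, consider the pairs $(n,p)\in\mathcal N(B)\times\Theta$ such that $n(x)\ne0$ for all $x\in B$ and every $p(x)+n(x)$ has rank at most one. They form a semialgebraic set. For fixed $n$, each $x\in B$ restricts a different factor of $\Theta$, so the fibre has dimension at most $\dim\Theta-|B|$.

The dimension of a semialgebraic set is at most that of a projection of it plus the largest fibre dimension. Also, projection does not increase dimension (Bochnak et al., 1998). The tables $p$ that occur in these pairs therefore form a set of dimension at most

$$
\dim\mathcal N(B)+\dim\Theta-|B|<\dim\Theta .
$$

This set is invariant under scaling, so its normalized members form a null set.

There are finitely many sets $B$, and every rival with $n\ne0$ is covered by one of them. Thus, for almost all curves, almost every $p$ has no such rival. The exceptional set is semialgebraic jointly in the curves and $p$, so Fubini's theorem completes the proof. ∎

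## C Appendix to Section 5 (Comments on this class of models)

### C.1 Proof of Theorem 3(a)

Use densities of records with respect to $\prod_j(\mu_j+\delta_*)$. For a bounded function $T$ of the record $o$, let $\Lambda_{ju}T$ be the integral of $e_{ju}T$ over the $j$th coordinate.

The equation $\Lambda_{ju}T=0$ expresses $T$ at $o_j=*$ through its values with $o_j$ recorded. By induction on the number of missing entries, $\Lambda_{ju}T=0$ holds for all $j$ exactly when $T$ arises from a bounded signed density through the curves of level $u$. That density is the complete-case part of $T$ divided by $\prod_j\pi_{ju}$.

Let $T_u$ be the contribution of level $u$ to the true density of the records. For a bounded function $\eta\ne0$ of $V_1$ and small $\varepsilon>0$, define

$$
1/\pi'_{11}:=1/\pi_{11}+\varepsilon\eta,
$$

and leave all other curves unchanged. Put

$$
\Delta(o):=1(o_1=*)\int\eta(v)\,T_1(v,o_{-1})\,\mu_1(dv).
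$$

Then $\Lambda'_{j1}(T_1+\varepsilon\Delta)=0$ for every $j$.

It suffices to write $\Delta=\sum_u\Delta_u$, where $\Lambda'_{ju}\Delta_u=0$ for all $j,u$ and the $\Delta_u$ are bounded uniformly in small $\varepsilon$. For then the components

$$
T_1+\varepsilon\Delta-\varepsilon\Delta_1\qquad\text{and}\qquad T_u-\varepsilon\Delta_u\quad(u>1)
$$

sum to the true density of the records. They arise, through the new curves, from densities within $O(\varepsilon)$ of the true ones. These densities are positive for small $\varepsilon$, so they define a rival. Its curve $\pi'_{11}$ differs from every $\pi_{1u}$.

By linear independence, choose functions $f_{jw}$ of $o_j$, bounded uniformly in small $\varepsilon$, with $\int e'_{ju}f_{jw}=1(u=w)$. Define

$$
Q_{jw}T:=f_{jw}\,\Lambda'_{jw}T\quad(1\le w\le L),\qquad Q_{j0}:=\mathrm{Id}-\sum_{w=1}^LQ_{jw}.
$$

Then $\Lambda'_{ju}Q_{jw}=0$ for every $w\ne u$, including $w=0$. Operators acting on different coordinates commute. Expand

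$$
\Delta=\sum_{w\in\{0,\dots,L\}^K}\ \prod_jQ_{jw_j}\Delta .
$$

If some level $u$ is absent from $w$, the corresponding term is annihilated by every $\Lambda'_{ju}$. Assign it to $\Delta_u$ for one such $u$.

Otherwise $K=L$ and $w$ is a permutation of the levels. The term is then $\prod_jf_{jw_j}$ times the number

$$
-\int\eta(v)\,\Big[\prod_{j>1}\Lambda_{jw_j}T_1\Big](v)\,\mu_1(dv).
$$

These numbers are finitely many linear functionals of $\eta$, free of $\varepsilon$. As $V_1$ has infinite support, some bounded $\eta\neq0$ makes them all vanish. ∎

### C.2 Proof of Theorem 3(b)

Let $h_j:=1/\pi_{j1}-1/\pi_{j2}$. As $V_j$ is not constant, there is a bounded $x_j\not\equiv0$ with $\int x_jh_j\,d\mu_j=0$. We can take $x_1$ to be nonzero almost everywhere. Indeed, for a set $B$ with $0<\mu_1(B)<1$, use $x_1=\operatorname{sign}(h_1)(a1_B-b1_{B^c})$ with suitable $a,b>0$.

Pass $x_j/\pi_{j1}$ through the curve $\pi_{j1}$, and $x_j/\pi_{j2}$ through the curve $\pi_{j2}$. Both give the recorded part $x_j$. They give the same mass at $*$, because $\int x_jh_j\,d\mu_j=0$.

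Now add $\varepsilon\prod_j(x_j/\pi_{j1})$ to the density at level $1$, and subtract $\varepsilon\prod_j(x_j/\pi_{j2})$ at level $2$. The law of the records is unchanged, and the densities remain positive for small $\varepsilon$. The density of $V$ changes by

$$
\varepsilon\Big(\prod_jx_j\Big)\Big(\prod_j\pi_{j1}^{-1}-\prod_j\pi_{j2}^{-1}\Big).
$$

If this vanished almost everywhere, then fixing a typical $v_{-1}$ with $\prod_{j>1}x_j(v_j)\ne0$ would show that $\pi_{11}/\pi_{12}$ is constant. So the rival has a different law of $V$. ∎

### C.3 Proof of Proposition 2

By Theorem 1(a), the rival has the true curves after relabelling. Let $\bar e_u$ be the average of $e_{ju}$ over the $N$ variables. Given $(V,U)$, its terms are independent and each lies in an interval of length $1/c$. Its conditional mean is zero if $U=u$, and at least $\tau$ in absolute value otherwise.

By Hoeffding's inequality, $1(|\bar e_u|<\tau/2)$ differs from $1(U=u)$ with conditional probability at most $2\exp(-Nc^2\tau^2/2)$. It is also conditionally independent of $(R_1,R_2)$. Hence

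$$
\mathrm E\Big[1(|\bar e_u|<\tau/2)\,\frac{R_1R_2\,1\{(M,Y)\in B\}}{\pi_{1u}(M)\,\pi_{2u}(Y)}\Big]
$$

is within $2c^{-2}\exp(-Nc^2\tau^2/2)$ of the probability of $\{U=u,(M,Y)\in B\}$, under either law. This expectation depends only on the law of the records, so the triangle inequality gives the result. ∎
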